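# DGN-P: Disagreement Centrality at the Minimax Resolution under Sparse, Item-Dependent Annotation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu (2026) proved that eigenvector centrality in the annotator disagreement graph is monotone in error rate, assuming uniform noise and unboundedly many shared items for every pair of annotators. We remove both assumptions and determine how small a gap in error rate can be detected without labels. Noise may vary with the annotator, the item and the class, provided no wrong label is likelier than the true one. For annotators with nested errors, we prove a quantitative monotonicity theorem and a finite-sample guarantee that holds even when almost no pair shares an item. Eigenvector centrality turns out to be optimal up to logarithms when margins and mean disagreement are bounded below, and polynomially suboptimal in general. We then introduce **DGN-P**, a centrality built from disagreement with panels of annotators. In nested pools it attains the minimax resolution at all ranks simultaneously, up to a universal constant, for every sampling rate and number of classes.

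## 1. Introduction

Labeling projects must decide which annotators to trust, usually without gold labels. Disagreement Graph Networks (DGN; Zhu, 2026) join each pair of annotators by their disagreement rate and read unreliability from the leading eigenvector. Theorem 1 of that paper justifies the method when each annotator has a single error rate, errors are uniform over wrong classes, everyone beats chance, and all pairwise overlaps tend to infinity.

Real pools meet none of these conditions. Items vary in difficulty, some classes are easily confused, some annotators guess, and most pairs never label a common item. An asymptotic statement also leaves open how far apart two error rates must be before the order can be trusted.

We answer this question. Suppose each of $M$ annotators labels each of $n$ items with probability $p$, and the true label leads every wrong label by a margin $\gamma\ge0$. Put $L=\log(M/\eta)$, where $\eta$ is the failure probability. For an annotator with $r$ others at least as good, the smallest detectable gap is of order

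$$
R(r)=\max\left\{\sqrt{\frac{L}{np}},\ \min\left\{\Big(\frac{L}{np^2r}\Big)^{1/4},\ \frac1\gamma\sqrt{\frac{L}{Mnp^2}}\right\}\right\},\tag{1}
$$

with $1/0=\infty$. The first term is the sampling error one would face with gold labels. The second is the price of not having them.

**Scope of claims.** Our guarantees concern pairs whose errors are nested (§3). For eigenvector centrality only the pair must be nested, while DGN-P needs the whole pool to be. DGN-P uses exhaustive search. A polynomial-time version is optimal for $r\asymp M$, for bounded $r$, and for constant $\gamma$.

Our contributions are:

1. **Centrality consistency** (§5.1): Zhu's theorem extends to item- and class-dependent noise, chance-level annotators and sparse assignments, with explicit rates (Theorem 1). With complete labels the rate is tight up to a logarithm (Proposition 2).
2. **DGN-P** (§4): a single ranking attains (1) at every rank, without knowing $r$ or $\gamma$ (Theorem 3).
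3. **Optimality** (§5.2): no method improves on (1) by more than a universal constant (Theorem 4).

## 2. Related Work

**Classical crowdsourcing models.** In the model of Dawid and Skene (1979), noise depends on an item only through its class. Parisi et al. (2014) rank binary classifiers by an eigenvector of their covariance. Zhang et al. (2016) estimate confusion matrices, and Ma et al. (2020) treat uniform noise on general interaction graphs. Bonald and Combes (2017) estimate binary uniform-noise accuracies with sup-norm error of order $\sqrt{L/(np^2)}$ at constant margin. In that regime our resolution is finer by a factor $\sqrt{\min(M,1/p)}$ and needs no parametric model.

**Permutation-based models.** Shah et al. (2021) allow item-dependent accuracies subject to order constraints, and aggregate labels using the best few workers. Pilliat et al. (2024) rank workers in the isotonic model when correctness is observed. We borrow their device of sorting a directed graph of significant comparisons. Closest to us, Pilliat (2025) ranks workers when the binary labels are unknown. For two classes our nested pools are that model. This line of work evaluates rankings in squared Frobenius norm, a sum over workers, up to logarithmic factors. To our knowledge, (1) is the first matching upper and lower bound in this model that controls every pair at every rank.

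**Annotator disagreement and graph structure.** We compare rows of the eigen-equation as Zhu (2026) does; see Schoch and Brandes (2016) for the unweighted principle. Steinerberger (2022) showed that the Perron vector of a distance matrix has no small entries, and we use a perturbed form of his argument. Shen and Kolaczyk (2026) bound centrality entrywise in networks with noisy edges. Our edges are dependent, because one item affects a whole clique.

## 3. Problem Formulation

**Setup.** There are $M\ge3$ annotators and $n$ items with fixed labels $y_k\in[K]$, $K\ge2$. Annotator $i$ has a latent answer $Y_{ik}\sim P_{ik}$. We observe $A_{ik}=Y_{ik}$ if $B_{ik}=1$ and $A_{ik}=\emptyset$ otherwise, where $B_{ik}\sim\mathrm{Bernoulli}(p)$ and $p$ is known. All these variables $Y_{ik},B_{ik}$ are independent. Throughout, $\eta\in(0,1/4]$, and $C$ denotes universal constants.

**Annotator model.** Define error rates and margins by

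$$
\sigma_{ik}=1-P_{ik}(y_k),\qquad \sigma_i=\frac1n\sum_k\sigma_{ik},\qquad m_{ik}=\min_{c\ne y_k}\{P_{ik}(y_k)-P_{ik}(c)\}.
$$

We say $i$ *dominates* $j$, written $i\preceq j$, if $P_{ik}(c)\le P_{jk}(c)$ for all $k$ and all $c\ne y_k$. Such a pair is *nested*. The *rank* of $i$ is $r_i=|\{l\ne i:l\preceq i\}|$.

If $i\preceq j$, then for every $g:[K]\to\mathbb R$,

$$
\sum_c(P_{ik}(c)-P_{jk}(c))g(c)\ \ge\ (\sigma_{jk}-\sigma_{ik})\min_{c\ne y_k}\{g(y_k)-g(c)\},\tag{2}
$$

because the left side equals $\sum_{c\ne y_k}(P_{jk}(c)-P_{ik}(c))(g(y_k)-g(c))$. The definitions also give

$$
m_{ik}\ge m_{jk}+\sigma_{jk}-\sigma_{ik}.\tag{3}
$$

**Goal.** From $A$ alone, compute scores that place $i$ strictly ahead of $j$ whenever $i\preceq j$ and $\sigma_j-\sigma_i$ exceeds a threshold. We call this threshold the *resolution*.

## 4. Disagreement Centrality and Panels (DGN-P)

### 4.1. Annotator Disagreement Graph

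Let $n_{ij}$ count the items labeled by both $i$ and $j$. As in DGN, $\hat\omega_{ij}$ is their disagreement rate on these items, and is $0$ if $n_{ij}=0$ or $i=j$. Put

$$
\omega^*_{ij}=\frac1n\sum_k\mathbb P(Y_{ik}\ne Y_{jk}),\qquad \bar\omega=\frac1{M^2}\sum_{i,j}\omega^*_{ij}.
$$

Let $\hat v$ and $v^*$ be nonnegative leading eigenvectors of $\hat\Omega=(\hat\omega_{ij})$ and $\Omega^*=(\omega^*_{ij})$, each summing to one.

### 4.2. Disagreement with a Panel

**Why a panel?** The graph is linear in the other annotators' votes. Easy items with lopsided votes therefore supply most of its noise, even when two annotators differ only on hard items. Weak annotators dilute the signal further. We address the first problem by saturating the vote and the second by choosing who votes.

For a panel $S$ of size $s$, let $N_k^S(c)$ count its observed votes for $c$ on item $k$. Set

$$
\tau_s=\sqrt{\max(1,sp)},\qquad q_s=\min(1,sp),\qquad \kappa_s=8\big(\sqrt{npq_sL}+L\big).
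$$

The panel gives answer $c$ the score

$$
g_k^S(c)=\exp\Big\{\big(N_k^S(c)-\max_{c'}N_k^S(c')\big)/\tau_s\Big\}.
$$

The score is $0$ if $c=\emptyset$ or if no panel member labeled $k$. Independent fair coins split the items into $I_1$ and $I_2$. For $i,j\notin S$ define

$$
T_{ij}^S=\sum_{k\in I_2}\big[g_k^S(A_{ik})-g_k^S(A_{jk})\big].
$$

### 4.3. Panel Selection

Fix a partition of the pool into halves of sizes $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$. Let $\phi(x)=1/(1+e^{-x})$. For each half $H$, with complement $\bar H$, and each even $s\in[2,M/2]$, define

$$
t_k=\frac{s}{|\bar H|}\max_cN_k^{\bar H}(c),\qquad \psi_k(x)=\phi\Big(\frac{x-t_k}{\tau_s}\Big)-\phi\Big(\frac{-t_k}{\tau_s}\Big),
$$

$$
\Psi(S)=\sum_{k\in I_1}\sum_{c}\ \sum_{0\le x<N_k^S(c)}\psi_k(x).
$$

Let $\hat S_{H,s}$ maximize $\Psi$ over the subsets of $H$ of size $s$. With $\psi_k(x)=x$, the objective would count agreeing pairs in $S$. Thus $\Psi$ is a saturated measure of internal agreement.

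> **Algorithm 1 (DGN-P).**
> 1. List the whole pool, all singletons, and all panels $\hat S_{H,s}$.
> 2. Draw an arc $i\to j$ if $T_{ij}^S>\kappa_{|S|}$ for some nonempty $S=S'\setminus\{i,j\}$ with $S'$ on the list.
> 3. Return the *panel centrality* $\mathrm{PC}_j$, the number of annotators with a directed path to $j$.

**Complexity.** Only panel selection takes exponential time. **DGN-P-fast** omits the panels $\hat S_{H,s}$ and runs in polynomial time.

## 5. Theoretical Analysis

**Scope of the theory.** The distributions $P_{ik}$ have no parametric form, so item difficulty, class confusions and drift are allowed. The results also apply conditionally on latent variables shared by annotators, whenever the assumptions hold conditionally.

### 5.1. Centrality Consistency

**Assumption 1 (Nonnegative margin).** *For some $\gamma\ge0$, $m_{ik}\ge\gamma$ for all $i,k$.*

**Theorem 1 (Centrality Consistency, General Model).** *Under Assumption 1, let $i\preceq j$ with $\Delta=\sigma_j-\sigma_i>0$, and put*

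$$
\Gamma=\frac{(M-2)\gamma\Delta+r_i\Delta^2}{M}.
$$

*(a) $v_i^*\le(1-\Gamma/4)\,v_j^*$.*

*(b) For any assignment, if $\max_{a,b}|\hat\omega_{ab}-\omega^*_{ab}|<\Gamma/16$, then $\hat v_i<\hat v_j$.*

*(c) Let $n_{\rm eff}=\min(np,Mnp^2)$, $\ell=\log(Mn/\eta)$ and $\zeta=C\ell^3/(\bar\omega^2\sqrt{n_{\rm eff}})$. If $\zeta\le1$, then with probability at least $1-\eta$,*

$$
\max_l|\hat v_l/v_l^*-1|\le\zeta .
$$

*On this event, $\hat v_i<\hat v_j$ for all nested pairs with $\Gamma\ge8\zeta$.*

*Proof sketch.* By (2), row $j$ of $\Omega^*$ exceeds row $i$ by at least $\Gamma$ on average. The triangle inequality forces every annotator to carry weight of order at least $1/M$, which gives (a) and (b). For (c) we resample one item at a time to control $\hat\Omega$, then run power iteration from $v^*$. Appendix A.1 has the details. □

**Remark 1.** Under above-chance uniform noise, all pairs are nested and $\gamma>0$, so (a) contains the monotonicity theorem of Zhu (2026). Under uniform noise on any fixed assignment, or when $p=1$, Hoeffding's inequality bounds the error in (b) by $\sqrt{L/\min n_{ab}}$ with probability $1-\eta$. Part (c) applies with three labels per item and polylogarithmically many per annotator, where almost all $n_{ab}$ vanish.

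**Proposition 2 (Limit of Eigenvector Centrality).** *Let $K=2$, $p=1$, and let $n\to\infty$ through even values. Let $M$, $r\le M-2$, $\gamma\le1/4$ and $\Delta\in(0,1/16]$ vary with $n$ so that $\Gamma\sqrt n\to0$, with $r_i=r$ in $\Gamma$. There are pools satisfying Assumption 1, with all pairs nested, that contain a pair with $r_i=r$, $\sigma_j-\sigma_i=\Delta$ and $\mathbb P(\hat v_i>\hat v_j)\to1/2$.*

*Proof.* See Appendix A.2. □

For $p=1$ and $\gamma=0$, the resolution of eigenvector centrality is therefore $\sqrt{M/r}\,n^{-1/4}$, up to a logarithm.

### 5.2. Minimax Resolution

**Assumption 2 (Nested pool).** *Every pair of annotators is nested.*

**Theorem 3 (Panel Centrality).** *Under Assumptions 1 and 2, the following holds with probability at least $1-\eta$. Every arc $i\to j$ of DGN-P satisfies $\sigma_i<\sigma_j$, and for all $i,j$,*

$$
\sigma_j-\sigma_i\ge C\,R(r_i)\ \Longrightarrow\ \mathrm{PC}_i<\mathrm{PC}_j .
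$$

*The same holds for DGN-P-fast with $r_i$ replaced by $\max\{\min(r_i,1),\,r_i^2/M\}$.*

*Proof sketch.* Every panel weakly favors the better annotator in expectation, so a badly chosen panel cannot bias a comparison. If the gap lies on items where the pool is informative, the whole pool detects it. Otherwise an exchange argument shows that most members of a selected panel are good enough to detect it. See Appendix A.3. □

**Theorem 4 (Lower Bound).** *Fix any $M,n,p,K,\eta$, any $\gamma\in[0,1/4]$ and any $r\in\{0,\dots,M-2\}$. No estimator can, with probability at least $1-\eta$ in every pool satisfying Assumptions 1 and 2, correctly order all pairs with $r_i=r$ and $\sigma_j-\sigma_i\ge\min\{R(r),1\}/32$.*

*Proof.* See Appendix A.4. □

**Remark 2.** Since $R(r)\ge\min\{1,\sqrt{L/n_{\rm eff}}\}$, Theorems 1 and 4 show that eigenvector centrality is optimal up to logarithms when $\gamma$ and $\bar\omega$ are constants. At $\gamma=0$ it can be far from optimal. Take $p=1$ and $M=n$, and ignore logarithms. At the median rank it resolves $n^{-1/4}$, while DGN-P-fast resolves $n^{-1/2}$.

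## 6. Discussion and Limitations

For $K=2$, the hard instances in Theorem 4 have uniform noise. Item-dependent noise and additional classes therefore cost only a constant factor in worst-case resolution.

**Limitations.** *(i)* Specialists with crossing error profiles are not compared, and below-chance annotators are excluded. *(ii)* The sparse results assume random assignment, and the logarithms in Theorem 1(c) are not optimized. *(iii)* We report no experiments. *(iv)* We do not attain (1) in polynomial time at intermediate ranks.

There is a reason to expect the last gap. Let $Z_{lk}=b\,\xi_k\mathbb I[l\in S]+\xi_{lk}$, with independent standard Gaussians and $b\le1$. Given $(\xi_k)$, the signs of $Z$ form a nested pool with $y_k=\operatorname{sign}\xi_k$ and a typical gap of order $b$. Ranking this pool recovers the support in sparse PCA. The guarantee of DGN-P-fast matches, up to logarithms, the conjectured computational threshold for that problem (Berthet and Rigollet, 2013; Brennan et al., 2018). This is evidence of hardness and not a proof.

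## 7. Conclusion

Disagreement centrality remains valid well beyond uniform noise and dense overlap. It loses resolution when items are hard and good annotators are few. Saturated votes from selected panels remove this loss and attain the minimax resolution (1).

## A. Complete Proofs

### A.1. Proof of Theorem 1 (Centrality Consistency)

**Roadmap.** Steps 1 and 2 prove (a) and (b) deterministically. Steps 3 and 4 prove (c).

**Step 1: The population graph.** The matrix $\Omega^*$ is an expected Hamming distance, so it satisfies the triangle inequality. It is nonzero, since $\omega^*_{ij}\ge\Delta$. Also, $\mathbf 1\mathbf 1^\top-\Omega^*$ is an expected Gram matrix of one-hot vectors. Hence all eigenvalues of $\Omega^*$ except the largest, $\lambda^*$, are nonpositive.

Let $l\notin\{i,j\}$. Applying (2) with $g=P_{lk}$ gives

$$
\omega^*_{jl}-\omega^*_{il}\ge\frac1n\sum_k(\sigma_{jk}-\sigma_{ik})m_{lk}\ge\gamma\Delta\ge0 .
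$$

If $l\preceq i$, then (3) gives $m_{lk}\ge\gamma+\sigma_{jk}-\sigma_{ik}$, and Jensen's inequality improves the bound to $\gamma\Delta+\Delta^2$. The terms $l=i$ and $l=j$ cancel in the following sum, so

$$
\frac1M\sum_l(\omega^*_{jl}-\omega^*_{il})\ge\Gamma.\tag{4}
$$

**Step 2: Monotonicity.** Let $W$ be symmetric and nonnegative, with zero diagonal and $|W_{ab}-\omega^*_{ab}|\le\varepsilon$ for all $a,b$. Let $(\lambda,v)$ be a leading eigenpair with $v\ge0$ and $\sum_lv_l=1$. Subtracting two rows of $Wv=\lambda v$ gives

$$
(\lambda+W_{ij})(v_j-v_i)=\sum_{l\ne i,j}(W_{jl}-W_{il})v_l.\tag{5}
$$

Put $d_l=\sum_a\omega^*_{la}v_a$, so that $|d_l-\lambda v_l|\le\varepsilon$. The triangle inequality through $l$ yields

$$
\lambda/M\le\lambda\|v\|_2^2=v^\top Wv\le2d_l+\varepsilon\le2\lambda v_l+3\varepsilon.\tag{6}
$$

For $W=\Omega^*$ this shows $v^*_l\ge1/(2M)$, so the right side of (5) is at least $\Gamma/2$. Since $\omega^*_{ij}\le\lambda^*$ and $v_j^*\le1/\lambda^*$, we get $v^*_j-v^*_i\ge\Gamma/(4\lambda^*)\ge\Gamma v_j^*/4$. This is (a).

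For (b), take $W=\hat\Omega$ and $\varepsilon<\Gamma/16$. There are two cases.

- If $\lambda>6M\varepsilon$, then (6) gives $v_l\ge1/(4M)$. The right side of (5) is at least $\Gamma/4-2\varepsilon>0$.
- If $\lambda\le6M\varepsilon$, the average of the $d_l$ is at most $7\varepsilon$. The triangle inequality gives $|\omega^*_{al}-d_a|\le d_l$ for all $a,l$. By (4), $d_j-d_i\ge\Gamma-14\varepsilon$, so $\lambda(v_j-v_i)\ge\Gamma-16\varepsilon>0$.

**Step 3: Concentration of the sparse graph.** Let $\pi=\mathbb P(n_{ab}>0)\ge\frac12\min(1,np^2)$. Given $n_{ab}$, the shared items form a uniform random subset, so $\mathbb E\hat\Omega=\pi\Omega^*$. Write $E=\hat\Omega-\pi\Omega^*$.

We use the polynomial Efron–Stein inequality of Paulin et al. (2016). Let $X$ be a bounded, centered, symmetric matrix function of independent inputs. Let $X^{(k)}$ result from resampling input $k$, and put $V=\frac12\sum_k\mathbb E'[(X-X^{(k)})^2]$, where $\mathbb E'$ averages over the resampling. Then for every integer $t\ge1$,

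$$
(\mathbb E\operatorname{tr}X^{2t})^{1/2t}\le\sqrt{2(2t-1)}\,(\mathbb E\operatorname{tr}V^t)^{1/2t}.\tag{7}
$$

The inputs are the items. Put $h=1/\max(1,\min_{a\ne b}n_{ab})$ and $b_k=(\sum_aB_{ak}-1)_+$, and mark resampled quantities with primes.

Let $D=E-E^{(k)}$. The entry $D_{al}$ vanishes unless $a$ and $l$ share item $k$ before or after resampling. If they share $u$ other items, then $|D_{al}|\le1/(u+1)\le h$. So row $a$ of $D$ has absolute sum at most $h(B_{ak}b_k+B'_{ak}b'_k)$. Consequently

$$
h^2(B_{ak}b_k+B'_{ak}b'_k)(b_k+b'_k)
$$

bounds both the absolute sum of row $a$ of $D^2$ and $(Dv^*)_a^2/\|v^*\|_\infty^2$. Its $\mathbb E'$-mean is at most $h^2(B_{ak}b_k+Mp^2)(b_k+1+Mp)$. Summing over $k$, for $X=E$ and for each scalar $X=(Ev^*)_a/\|v^*\|_\infty$ we obtain

$$
\|V\|\le U:=h^2\Big(\max_kb_k+1+Mp\Big)\Big(\max_a\sum_{l\ne a}n_{al}+Mnp^2\Big).
$$

A binomial variable $Z$ with mean $\mu$ satisfies $\|Z\|_{L^t}\le C(\mu+t)$. It also satisfies $\mathbb E\prod_{u=1}^t(Z+u)^{-1}\le\mu^{-t}$, and hence $\|1/\max(1,Z)\|_{L^t}\le(t+1)/\mu$.

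Take $t=\lceil\ell\rceil$, so that each maximum above costs a constant factor in $L^{4t}$. Note that $\zeta\le1$ implies $n_{\rm eff}\ge\ell$, and that $\sum_{l\ne a}n_{al}$ is binomial given the assignment of $a$. The $L^{4t}$ norms of $h$ and of the two brackets are therefore at most $C\ell\pi/(np^2)$, $C\ell(1+Mp)$ and $CMnp^2$. Hölder's inequality gives $\|U\|_{L^t}\le C\ell^3(\pi M)^2/n_{\rm eff}$.

By (7), Markov's inequality and a union bound, with probability at least $1-\eta$,

$$
\|E\|\le\xi\pi M,\qquad\|Ev^*\|_\infty\le\xi\pi M\|v^*\|_\infty,\qquad \xi=C\ell^2/\sqrt{n_{\rm eff}}.
$$

**Step 4: Entrywise convergence.** Put $\lambda_0=\pi\lambda^*$ and $\delta=2\xi/\bar\omega^2$. If the constant in $\zeta$ is large, $\delta\ell$ is small. Since $\lambda^*\ge M\bar\omega$ and $1/(2M)\le v_l^*\le1/\lambda^*$, Step 3 gives $\|E\|\le\delta\lambda_0$ and, entrywise,

$$
(1-\delta)\lambda_0v^*\le\hat\Omega v^*\le(1+\delta)\lambda_0v^*.
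$$

The leading eigenvalue $\hat\lambda$ of $\hat\Omega$ thus lies between $(1-\delta)\lambda_0$ and $(1+\delta)\lambda_0$. By Step 1 and Weyl's inequality, the other eigenvalues lie in $[-\hat\lambda,\hat\lambda/3]$.

The nonnegative matrix $Q=(I+\hat\Omega/\hat\lambda)/2$ fixes $\hat v$ and has its other eigenvalues in $[0,2/3]$. It satisfies $e^{-2\delta}v^*\le Qv^*\le e^{2\delta}v^*$. Iterating,

$$
e^{-12\delta t}v^*\le Q^{6t}v^*=\alpha\hat v+w\le e^{12\delta t}v^*,\qquad\|w\|_2\le(2/3)^{6t}\le(Mn)^{-2},
$$

for a scalar $\alpha$. Since $\delta\ge n^{-1/2}$, we have $|w_l|\le\delta v_l^*$. So $|\alpha\hat v_l/v_l^*-1|\le C\delta\ell$ for all $l$. Both vectors sum to one, which gives $|\alpha-1|\le C\delta\ell$ and proves the bound in (c). The ordering follows from (a), since $(1+\Gamma/8)(1-\Gamma/4)<1-\Gamma/8$. □

### A.2. Proof of Proposition 2 (Limit of Eigenvector Centrality)

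Code labels as $\pm1$ and set all $y_k=1$. On half of the items let $\mathbb EY_{lk}=1/2$ for everyone. On the other half let $\mathbb EY_{lk}=\gamma+4\Delta$ for $r+1$ annotators including $i$, and $\mathbb EY_{lk}=\gamma$ for the rest, including $j$. Then $r_i=r$ and $\sigma_j-\sigma_i=\Delta$.

Let $\Omega_0=(\frac7{16}-\frac{\gamma^2}4)(\mathbf 1\mathbf 1^\top-I)$, whose spectral gap is of order $M$. We have $\|\Omega^*-\Omega_0\|_F=O(M\Gamma)$ and $\mathbb E\|\hat\Omega-\Omega^*\|_F^2\le M^2/n$. By the Davis–Kahan theorem, $\hat v/\|\hat v\|_2=M^{-1/2}\mathbf 1+w$ with $\|w\|_2=O_P(n^{-1/2})$.

Put $x_l=\hat\omega_{jl}-\hat\omega_{il}$ for $l\ne i,j$. By (5), $\hat v_j-\hat v_i$ has the sign of

$$
\frac1M\sum_lx_l+\frac1{\sqrt M}\sum_lx_lw_l .
$$

Here $0\le\mathbb Ex_l\le1$, $\operatorname{Var}x_l\le1/n$ and $M^{-1}\sum_l\mathbb Ex_l\le4\Gamma$. So $\mathbb E\|x\|_2^2/M\to0$, and the second term is $o_P(n^{-1/2})$. The first term equals

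$$
\frac1{2n}\sum_k(Y_{ik}-Y_{jk})\,\frac1M\sum_{l\ne i,j}Y_{lk}
$$

and has mean $o(n^{-1/2})$. Its summands are independent and bounded, and those from the first half of the items have variance at least $1/24$. The central limit theorem completes the proof. □

### A.3. Proof of Theorem 3 (Panel Centrality)

**Roadmap.** Steps 1 and 2 analyze the tests, and Steps 3 and 4 the selection objective. Step 5 controls the item split. Step 6 finds a successful panel for each pair. For a set $J$ of items, write $\Delta_{ab}(J)=\frac1n\sum_{k\in J}(\sigma_{bk}-\sigma_{ak})$.

**Step 1: Every panel favors the truth.** We claim that for $|S|=s$ and $c\ne y_k$,

$$
\mathbb E[g_k^S(y_k)-g_k^S(c)]\ge\frac1{300}\min\Big\{1,\frac p{\tau_s}\sum_{l\in S}m_{lk}\Big\}.\tag{8}
$$

Drop the indices $k,S,s$. Put $d_l=P_l(y)-P_l(c)\ge m_l$ and $x=p\sum_ld_l/\tau$. Regard $G=g(y)-g(c)$ as a function of the count vector $N$. The convention at $N=0$ does not affect $G$, so we use the exponential formula there as well.

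Adding a vote for $y$ multiplies $g(y)$ by $e^{1/\tau}$ if $y$ is not a leader, and multiplies $g(c)$ by $e^{-1/\tau}$ if it is. In both cases $G$ rises by at least $g(y)g(c)/(2\tau)$. By symmetry, a vote for $c$ lowers $G$ by at least this amount.

Replace $P_l(y)$ and $P_l(c)$ by $\frac12(P_l(y)+P_l(c))\pm\frac12\theta d_l$, for $\theta\in[0,1]$, and let $f(\theta)=\mathbb E_\theta G$. Symmetry gives $f(0)=0$. Differentiating,

$$
f'(\theta)\ge\sum_l\frac{pd_l}{2\tau}\,\mathbb E_\theta\big[g^{-l}(y)g^{-l}(c)\big],
$$

where $g^{-l}$ omits the vote of $l$ and keeps the same $\tau$. The counts of any subpanel satisfy

$$
\mathbb E\max_{c'}N(c')\le\max_{c'}\mathbb EN(c')+\mathbb E\|N-\mathbb EN\|_2\le\max_{c'}\mathbb EN(c')+\tau.
$$

Every interpolated probability of annotator $l$ is at most the original $P_l(y)$. Hence $\mathbb E_\theta[2\max N-N(y)-N(c)]\le(x+2)\tau$. Jensen's inequality gives $f(1)\ge\frac x2e^{-x-2}$, which proves (8) for $x\le3$.

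For $x>3$, Jensen's inequality gives $\mathbb Eg(y)\ge e^{-1}$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we get $\mathbb Eg(c)\le\mathbb Ee^{(N(c)-N(y))/\tau}\le e^{1-x}\le e^{-2}$. This proves (8).

**Step 2: Validity and power.** Condition on the split and on the data in $I_1$. This fixes the list, which has at most $2M$ panels. Each $T^S_{ij}$ is then a sum of independent terms in $[-1,1]$, each nonzero with probability at most $2pq_s$. By Bernstein's inequality, it deviates from its mean by more than $\sqrt{24npq_sL}+8L\le\kappa_s$ with probability at most $2e^{-6L}$. So with probability at least $1-\eta/3$, all statistics are within $\kappa_s$ of their means. Assume this event.

If $j\preceq i$, then (2) and (8) give $\mathbb ET^S_{ij}\le0$, and no arc $i\to j$ is drawn. Every arc therefore has $\sigma_i<\sigma_j$. The graph is acyclic, so $i\to j$ implies $\mathrm{PC}_i<\mathrm{PC}_j$.

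Fix a large universal constant $\Lambda$. For $D,\mu\in(0,1]$, call $(D,\mu,s)$ *strong* if $npD^2\min(1,sp\mu^2)\ge\Lambda^2L$. This forces $npq_s\ge L$. Since $(sp/\tau_s)^2=spq_s$, a strong triple satisfies

$$
npD\min(1,sp\mu/\tau_s)\ge\Lambda\sqrt{npq_sL}\ge\Lambda\kappa_s/16.\tag{9}
$$

Combining (2), (8) and (9) gives the following.

> **Power criterion.** Let $i\preceq j$. Suppose a tested panel $S$ has average margin at least $\mu$ on each item of a set $J\subseteq I_2$ with $\Delta_{ij}(J)\ge D$. If $(D,\mu,|S|)$ is strong, then $\mathbb ET^S_{ij}>2\kappa_{|S|}$, and the arc $i\to j$ is drawn.

**Step 3: Exchanging a panel member.** Fix $H$ and $s$, and write $\tau=\tau_s$. By Assumption 2, some annotator is dominated by all others. Let $z_k$ be that annotator's accuracy on item $k$, and put $u_{lk}=P_{lk}(y_k)-z_k\ge0$. Then $P_{lk}(c)\le z_k$ for all $l$ and all $c\neq y_k$, so $m_{lk}\ge u_{lk}$.

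Define the deterministic set of *hard* items and its *anchored* subset:

$$
F_s=\Big\{k:\frac1M\sum_lu_{lk}\le(sp)^{-1/2}\Big\},\qquad F_{H,s}=\{k\in F_s\cap I_1:|t_k-spz_k|\le8\tau\}.
$$

Since $|\bar H|\ge\max(s,M/3)$, each $k\in F_s$ satisfies

$$
\mathbb E|t_k-spz_k|\le\frac s{|\bar H|}\Big(p\sum_{l\in\bar H}u_{lk}+\sqrt{|\bar H|p}\Big)\le4\tau .
$$

By Markov's inequality, each hard item is anchored with probability at least $1/4$, independently of the others.

Condition on $I_1$ and the responses of $\bar H$, and let $\bar\Psi$ be the conditional mean of $\Psi$. Let $W\subset H$ have size $s-1$, and let $a\preceq b$ belong to $H\setminus W$. We claim

$$
\bar\Psi(W\cup\{a\})-\bar\Psi(W\cup\{b\})\ge\frac{p}{4e^{12}}\sum_{k\in F_{H,s}}(\sigma_{bk}-\sigma_{ak})\min\Big\{1,\frac p\tau\sum_{l\in W}u_{lk}\Big\}.\tag{10}
$$

The left side equals $p\sum_{k\in I_1}\sum_c(P_{ak}(c)-P_{bk}(c))\,\mathbb E\psi_k(N_k^W(c))$. Let $X_\theta$ be a sum over $l\in W$ of independent Bernoulli variables with means $p(z_k+\theta u_{lk})$. The function $f_k(\theta)=\mathbb E\psi_k(X_\theta)$ is nondecreasing on $[0,1]$. The true-label count has the law of $X_1$, and each wrong-label count is stochastically below $X_0$. By (2), item $k$ contributes at least $p(\sigma_{bk}-\sigma_{ak})(f_k(1)-f_k(0))\ge0$.

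Now let $k$ be anchored. Put $\nu=p\sum_{l\in W}u_{lk}$ and take $\theta\le\min(1,\tau/\nu)$. Let $X_\theta^{-l}$ omit summand $l$. Its mean is within $2\tau$ of $spz_k$ and its standard deviation is at most $\tau$, so $\mathbb E|X_\theta^{-l}-t_k|\le11\tau$. Using $\phi'(x)\ge e^{-|x|}/4$ and Jensen's inequality,

$$
f_k'(\theta)=\sum_{l\in W}pu_{lk}\,\mathbb E\big[\psi_k(X^{-l}_\theta+1)-\psi_k(X^{-l}_\theta)\big]\ge\frac{\nu}{4e^{12}\tau}.
$$

Integrating over $\theta$ proves (10).

**Step 4: Concentration of the objective.** Keep this conditioning. Let $Z$ be one item's contribution to $\Psi(S)$, and let $|\lambda|\le1$. We show that $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{8\lambda^2spq_s}$.

If $sp\ge1$, reveal the $s$ responses one at a time. Adding a vote changes $Z$ by an amount in $[0,1]$. The martingale increments are therefore bounded by $1$ and have conditional variance at most $p$, which gives the bound $e^{\lambda^2sp}$.

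If $sp<1$, use $0\le Z\le(V-1)_+$, where $V\sim\mathrm{Bin}(s,p)$ counts the votes. Then $\mathbb E[Z^2e^Z]\le\mathbb E[V(V-1)e^{V-1}]\le16(sp)^2$, and Taylor's formula gives the bound.

Chernoff's method now yields $\mathbb P(|\Psi(S)-\bar\Psi(S)|>s\kappa_s)\le2e^{-2sL}$. There are at most $M^s$ panels of size $s$. So with probability at least $1-\eta/3$, for all $H$, $s$ and all $S\subseteq H$ of size $s$,

$$
\bar\Psi(S)-\bar\Psi(\hat S_{H,s})\le2s\kappa_s.\tag{11}
$$

**Step 5: Subsampling the items.** Consider the at most $2M$ pairs $(F,F')$ of the forms

$$
([n],I_2),\qquad(F_s,F_s\cap I_2),\qquad(F_s^c,F_s^c\cap I_2),\qquad(F_s,F_{H,s}).
$$

In each, the items of $F$ enter $F'$ independently with probability at least $1/4$. By Hoeffding's inequality and a union bound, with probability at least $1-\eta/3$, we have $\Delta_{ab}(F')\ge\Delta_{ab}(F)/4-2\sqrt{L/n}$ for all these pairs and all $a\preceq b$. Assume this event and (11).

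Fix $i,j$ with $\Delta=\sigma_j-\sigma_i\ge CR(r)$, where $r=r_i$, and put $D=\Delta/64$. If $\Delta_{ab}(F)\ge\Delta/4$, then $\Delta_{ab}(F')\ge2D$ for $C\ge64$. Items with gap below $D$ contribute at most $D$ to this. Hence:

> $(*)$ If $a\preceq b$ and $\Delta_{ab}(F)\ge\Delta/4$, there is $J\subseteq F'$ with $\Delta_{ab}(J)\ge D$ and $\sigma_{bk}-\sigma_{ak}\ge D$ on $J$. Every $l\preceq a$ then has $m_{lk}\ge u_{lk}\ge D$ on $J$.

**Step 6: Finding a panel.** Take $C$ large relative to $\Lambda$. First apply $(*)$ to $(i,j)$ and $([n],I_2)$. The power criterion applies to three panels:

- the whole pool without $i,j$, with $\mu=\gamma$, if $Mnp^2\gamma^2\Delta^2\ge C^2L$;
- the same panel, with $\mu=rD/M$, if $np^2(r^2/M)\Delta^4\ge C^4L$;
- a singleton $l\preceq i$ with $l\ne i$, with $\mu=D$, if $r\ge1$ and $3np^2\Delta^4\ge C^4L$.

This proves the claim for DGN-P-fast. For DGN-P, it leaves the case $r\ge4$ with $np^2r\Delta^4\ge C^4L$. There $(D,D/2,s')$ is strong for every $s'\ge r/8$.

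Let $s$ be the largest even integer at most $r/2$, so $s\ge r/4$. Some half $H$ contains at least $s$ annotators dominating $i$. Let $S^*$ consist of the $s$ best members of $H$.

*Case 1: $\Delta_{ij}(F_s^c)\ge\Delta/2$.* Some third annotator dominates both $i$ and $j$, so $\sum_{l\ne i,j}u_{lk}\ge\frac13\sum_lu_{lk}$. On $F_s^c$, the pool without $i,j$ therefore has average margin at least $\mu=\frac13(sp)^{-1/2}$. Since $(M-2)p\mu^2\ge1/9$, the triple $(D,\mu,M-2)$ is strong. By $(*)$ and the power criterion, $i\to j$ is drawn.

*Case 2: $\Delta_{ij}(F_s)\ge\Delta/2$.* Call $b$ *poor* if $\Delta_{ib}(F_s)>\Delta/4$. Then $j$ is poor, no member of $S^*$ is poor, and $i$ dominates every poor annotator.

Suppose $\hat S_{H,s}$ has at least $s/2$ poor members. Transform $S^*$ into $\hat S_{H,s}$ by exchanging members of $S^*\setminus\hat S_{H,s}$ for members of $\hat S_{H,s}\setminus S^*$, bringing in poor annotators first. Each outgoing annotator dominates the incoming one, so by (10) no exchange increases $\bar\Psi$.

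In each of the first $s/2$ exchanges, the unchanged set $W$ contains at least $s/2$ members of $S^*$. Apply $(*)$ to $(i,b)$ and $(F_s,F_{H,s})$, where $b$ is the incoming annotator. The outgoing annotator dominates $i$, so by (10) and (9) the exchange lowers $\bar\Psi$ by at least

$$
\frac{npD}{4e^{12}}\min\Big\{1,\frac{spD}{2\tau_s}\Big\}\ge\frac{\Lambda\kappa_s}{64e^{12}}>4\kappa_s .
$$

The total loss exceeds $2s\kappa_s$, contradicting (11).

So $\hat S_{H,s}$ has at least $s/2+1$ members who are not poor, and $S=\hat S_{H,s}\setminus\{i,j\}$ has at least $s/2$. Let $a$ be the worst annotator in the pool who is not poor. Then $i\preceq a\preceq j$ and $\Delta_{aj}(F_s)\ge\Delta/4$. Applying $(*)$ to $(a,j)$ gives $J\subseteq F_s\cap I_2$ with $\Delta_{ij}(J)\ge\Delta_{aj}(J)\ge D$, on which $S$ has average margin at least $D/2$. Since $|S|\ge r/8$, the power criterion gives $i\to j$. □

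### A.4. Proof of Theorem 4 (Lower Bound)

**Roadmap.** A successful estimator identifies a hidden set of good annotators. We show that exchanging one member of this set changes the data too little.

**Step 1: Reduction to testing.** Put $\Delta=\min\{R(r),1\}/32$. Use only two classes, coded $\pm1$, and draw the true labels independently and uniformly. A guarantee for all fixed labels also holds for this mixture.

For a set $S$ of size $r+1$, give annotator $l$ accuracy $(1+\theta_l)/2$, where $\theta_l=\gamma+2\Delta\,\mathbb I[l\in S]\le1/2$. Both assumptions hold, and members of $S$ have rank $r$. A successful estimator recovers $S$ with probability at least $1-\eta$ under the resulting law $\mathbb P_S$.

Fix $S_0$. At least $M-1$ sets differ from it by a single exchange. Under $\mathbb P_{S_0}$, one of them, $S_1$, is returned with probability at most $\eta/(M-1)$. By data processing and $L\ge\log12$,

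$$
\mathrm{KL}(\mathbb P_{S_1}\|\mathbb P_{S_0})\ge(1-\eta)\log\frac{M-1}\eta-\log2\ge\frac L4.\tag{12}
$$

**Step 2: Divergence on one item.** Let $a,b$ be the exchanged annotators. The other responses $O$ have the same joint law with $y$ under both hypotheses. Put $\mu=\mathbb E[y\mid O]$.

If both $a$ and $b$ respond, their conditional law given $O$ is

$$
\tfrac14(1+\mu\theta_ax_a+\mu\theta_bx_b+\theta_a\theta_bx_ax_b)\ge\tfrac1{16}.
$$

The exchange moves two of these probabilities by $|\mu|\Delta$ each, so the $\chi^2$ divergence is at most $32\mu^2\Delta^2$. If exactly one responds, it is at most $8\mu^2\Delta^2$. One item therefore contributes at most $32p\Delta^2\,\mathbb E\mu^2$ to the KL divergence.

Pinsker's inequality and conditional independence given $y$ yield

$$
\mathbb E\mu^2\le2I(y;O)\le2\sum_{l\ne a,b}I(y;A_l)\le2p\sum_{l\ne a,b}\theta_l^2\le4pM\gamma^2+16pr\Delta^2 .
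$$

**Step 3: Conclusion.** Summing over items,

$$
\mathrm{KL}(\mathbb P_{S_1}\|\mathbb P_{S_0})\le32np\Delta^2\min\{1,\ 4pM\gamma^2+16pr\Delta^2\}.
$$

If the first term attains the maximum in (1), this is at most $L/32$. Otherwise it is at most $(128/32^2+512/32^4)L<L/4$. Both bounds contradict (12). □
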